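\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddu}{\tfrac{\mathrm{d}}{\mathrm{d}u}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\data}{P_{\mathrm{data}}}
\newcommand{\err}{\mathrm{KL}(\mathbb{P}_\varepsilon\,\|\,\mathbb{Q})}

\title{Diffusion Models for Unions of Arbitrary Clusters:\\ A Second-Order Chain Rule via Tempered Bayesian Classification}
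\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data often form a union of low-dimensional clusters. We show that a second-order error bound for the standard diffusion sampler passes from the individual clusters to their union, whatever the shapes, weights and positions of the clusters. Each distribution has a \emph{denoising dimension} $\fd$ such that its KL discretisation error at step size $\tau$ is $\mathcal O(\tau^2\fd)$. For log-concave laws, spheres and flat tori, $\fd$ is at most a constant times the intrinsic dimension. Our first result bounds the error for any finite mixture with finite second moment by $\tau^2$ times the average denoising dimension of its clusters, up to logarithms. Our second result shows that for $K$ log-concave clusters of effective rank $M$, the cost of choosing a cluster is additive. In the Gaussian case the error is $\mathcal O(\tau^2(M+\log^2K))$, with a universal constant. Iguchi and Fearnhead obtained $\mathcal O(\tau M(T+\log\frac1\varepsilon))$ for the same sampler and schedule, for well-separated Gaussian clusters, with horizon $T$ and early stopping $\varepsilon$. Finally, we prove that the coefficient $M+\log^2K$ is optimal, even under their assumptions.
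\end{abstract}

\section{Introduction}

Denoising diffusion probabilistic models (DDPMs) \citep{ho} generate data by discretising the time reversal of a noising process. Without structural assumptions, the number of steps that guarantees a small Kullback--Leibler (KL) error is nearly linear in the ambient dimension $D$ \citep{benton}. For low-dimensional data, $D$ can be replaced by an intrinsic dimension, both in KL \citep{pota,huang} and in total variation \citep{liang}.

The union of manifolds hypothesis \citep{brown} suggests studying targets made of several low-dimensional clusters. Gaussian clusters with a common isotropic covariance admit dimension-free bounds \citep{licaiwei}. \citet{IF} treat $K$ Gaussian clusters with different covariances of approximate rank at most $M_*$. Their Theorem 2 bounds the KL discretisation error, for large $D$, by
\begin{equation}\label{eq:IF}
\cE_1^{\mathrm{IF}}=\tau M_*\bigl(T+\log\tfrac1\varepsilon\bigr),
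\end{equation}
where $\tau$ is the step size, $T\ge\frac12\log D$ the horizon and $\varepsilon$ the early stopping time. The proof locates the time at which the sampler commits to a cluster. It requires comparable weights, means at squared distance $\Theta(D)$, delocalised mean differences, covariance norms $\mathcal O(D^\alpha)$ with $\alpha<1$, and $K$ polynomial in $D$. The authors suggest strongly log-concave and hierarchical clusters as extensions.

Separation can already be avoided by bounding the error through mutual information \citep{reeves,agha,wain}. These KL bounds compare path measures, so they remain first order in $\tau$ and call for a number of steps linear in the cluster dimension. Second-order KL bounds are known in terms of the ambient dimension. With $N$ steps of closely related samplers, \citet{jain} obtain $\widetilde{\mathcal O}(D^2/N^2)$ and \citet{jzl} obtain $\widetilde{\mathcal O}(D\min\{D,L^2\}/N^2)$, where $L$ is a high-probability Lipschitz constant of the normalised score. The latter authors ask whether low-dimensional structure improves their rate. The constant $L$ can be of order $D$ \citep{gaojiao}.

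Another line of work changes the sampler. \citet{ccdr} use rejection sampling, with a cost nearly linear in the intrinsic dimension $d_\star$, or in a Frobenius-norm Lipschitz constant of the denoiser. \citet{settle} need only $\widetilde{\mathcal O}(\sqrt{d_\star})$ score evaluations, but then amplify the score error by $d_\star^{1/4}$. Both methods have polylogarithmic dependence on the accuracy, which DDPM does not. Our subject is the unmodified DDPM.

\subsection{Our Contributions}

We keep the sampler, the schedule and the score assumption of \citet{IF}.
\begin{itemize}
\item We prove a chain rule for \emph{arbitrary} clusters (Theorem \ref{thm:general}). Up to logarithms, the second-order bound for a mixture is the average of the bounds for its clusters. Neither smoothness nor separation is assumed. For example, $\widetilde{\mathcal O}(\sqrt M)$ steps suffice for any union of $M$-dimensional spheres, flat tori and convex bodies, which may intersect.
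\item For log-concave clusters we prove an additive bound with no dependence on $D$ or $T$ (Theorem \ref{thm:lc}). For Gaussian clusters it is $\tau^2(M+\log^2K)$. Under the assumptions behind \eqref{eq:IF}, it is at most of order $(\cE_1^{\mathrm{IF}})^2/M_*$.
\item We show that both terms of the Gaussian bound are necessary, even under those assumptions (Theorem \ref{thm:lower}).
\end{itemize}

Section \ref{sec:setup} describes the sampler and defines the denoising dimension. Section \ref{sec:results} states the results, Section \ref{sec:proof} proves the upper bounds, and Section \ref{sec:conc} concludes. Auxiliary results and the lower bound are proved in the appendices.

\medskip\noindent\textit{Notation.} We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a symmetric tensor $S$, $S[x]$ is the contraction of one index with $x$. For a vector field $v$, $(\nabla v)_{ij}=\partial_jv_i$. Scalar functions act on symmetric matrices through their eigenvalues. Unless stated otherwise, the constants $c_i$ and those hidden in $\lesssim$ are universal. A log-concave law may be supported on a proper affine subspace.

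\section{Setup}\label{sec:setup}

\subsection{The Sampler and Its Schedule}

The target is $\data=\sum_{k=1}^K\pi_kP^{[k]}$ on $\R^D$, with $K\ge2$, $\pi_k>0$ and finite second moment. Let $X\sim\data$ have label $J$, and let $Z\sim\mathcal N(0,I_D)$ be independent of $(X,J)$. Put $m_t=e^{-t}$ and $\sigma_t^2=1-m_t^2$, and let $\mathbb P_t$ denote the law, or the density, of $m_tX+\sigma_tZ$.

Throughout, $T\ge1$, $\varepsilon\in(0,1)$ and $\tau\in(0,1/4]$, and we write $T_\varepsilon=T+\log(1/\varepsilon)$. The grid is
\[
t_0=0,\qquad t_{j+1}=\min\{t_j+\tau\sigma_{T-t_j}^2,\ T-\varepsilon\},
\]
and it ends at the first $N$ with $t_N=T-\varepsilon$. Given an estimated denoiser $\hat\mu$, the sampler starts from $\hat X_0\sim\mathcal N(0,I_D)$ and solves
\begin{equation}\label{eq:sampler}
\mathrm d\hat X_t=\Bigl(\hat X_t-\tfrac{2}{\sigma_{T-t}^2}\hat X_t+\tfrac{2m_{T-t}}{\sigma_{T-t}^2}\hat\mu(T-t_j,\hat X_{t_j})\Bigr)\mathrm dt+\sqrt2\dd B_t,\qquad t\in[t_j,t_{j+1}].
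\end{equation}
Let $\mathbb Q$ be the law of $\hat X_{t_N}$. The estimated score is $\hat s(t,x)=(m_t\hat\mu(t,x)-x)/\sigma_t^2$.

\begin{assump}[Score Accuracy]\label{as:score}
$\sum_{j<N}(t_{j+1}-t_j)\,\E_{\mathbb P_{T-t_j}}\|\nabla\log\mathbb P_{T-t_j}-\hat s(T-t_j,\cdot)\|^2\le T\varepsilon_{\mathrm{score}}^2$.
\end{assump}

\subsection{The Denoising Dimension and the Bayes Classifier}

We use the logarithm $u$ of the signal-to-noise ratio as time. For any law $P$ with finite second moment and $X\sim P$, let $p=p(u,y)$ be the density of $Y_u=e^{u/2}X+Z$. Define
\begin{equation}\label{eq:vCA}
\begin{gathered}
v=\E[e^{u/2}X\mid Y_u=y]=y+\nabla\log p,\qquad C=\nabla v=\Cov(Z\mid Y_u=y),\\
A=-p^{-1}\nabla\cdot(pC)=-\Delta v-C(v-y).
\end{gathered}
\end{equation}
Inside an expectation, these functions are evaluated at $(u,Y_u)$. With $\varphi(x)=x^2(x-1)_+$ and $U=3+\log(1/\varepsilon)$, the \emph{denoising dimension} of $P$ is
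\[
\fd(P)=\E\tr C(U,Y_U)+\int_{-\infty}^U\E\tr\varphi(C)\dd u .
\]
The first term is the normalised denoising error at resolution $\varepsilon$. It never exceeds the dimension of an affine subspace that carries $P$. The second term measures how far the noised densities are from being log-concave, since $\nabla^2\log p=C-I_D$. If the covariance of $P$ has eigenvalues $\lambda_i$, its \emph{effective rank} is $M_\varepsilon(P)=\sum_i\lambda_i/(\lambda_i+\varepsilon)$.

\begin{proposition}[Examples]\label{prop:ex}
The quantity $\fd$ is invariant under rigid motions and additive over independent blocks of coordinates. Moreover:
\begin{itemize}
\item[(i)] if $P$ is log-concave, then $\fd(P)\le e^3M_\varepsilon(P)$;
\item[(ii)] if $P$ is uniform on a sphere of dimension $M\ge1$ and any radius, then $\fd(P)\lesssim M$;
\item[(iii)] if $P$ is any law on a $b$-dimensional affine subspace with total variance $\lambda$, then $\fd(P)\lesssim b^3\log(2+\lambda/\varepsilon)$.
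\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:ex}. By additivity, a product of $M$ circles has $\fd\lesssim M$. A cluster with $M$ independent coordinates in some orthonormal frame has $\fd=\widetilde{\mathcal O}(M)$.

For the mixture, $p,v,C,A$ refer to $\data$, and $p_k,v_k,C_k,A_k,\E_k$ refer to $P^{[k]}$. The Bayes classifier has weights $W_k=\pi_kp_k/p$. Put $d_k=v_k-v=\nabla\log W_k$. Then $\sum_kW_kd_k=0$, and the law of total covariance gives
\begin{equation}\label{eq:total}
C=\bar C+V,\qquad \bar C=\sum_kW_kC_k,\qquad V=\sum_kW_kd_kd_k^\top=\tfrac12\sum_{k,l}W_kW_l(v_k-v_l)^{\otimes2}.
\end{equation}
We write $\bar\fd=\sum_k\pi_k\fd(P^{[k]})$, $\bar M=\sum_k\pi_kM_\varepsilon(P^{[k]})$ and $M^\dagger=\max_kM_\varepsilon(P^{[k]})$. Finally, $D_0\ge1$ is any integer such that each cluster lies in some affine subspace of dimension $D_0$. The subspaces may differ, and $D_0=D$ is always allowed.

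\section{The Cost of Classification and Second-Order Adaptivity}\label{sec:results}

\subsection{Overview}

Both upper bounds have the form
\begin{equation}\label{eq:form}
\err\lesssim\cE_1+\cE_2+\cE_3,\qquad \cE_2=T\varepsilon_{\mathrm{score}}^2,\qquad \cE_3=(D+\E\|X\|^2)e^{-2T}.
\end{equation}
The score term $\cE_2$ and the initialisation term $\cE_3$ are those of \citet{IF}. Table \ref{tab} compares the discretisation terms. For a single cluster $P$ one can take $\cE_1=\tau^2\fd(P)$; see \eqref{eq:step1} and \eqref{eq:single}. Mixing adds a cost governed by the between-cluster covariance $V$. We bound this cost after integrating over time, so we never need to know when, or whether, the classifier commits to a cluster.

\begin{table}[h]
\centering\small
\caption{Bounds for the sampler \eqref{eq:sampler}, up to constants, with $\Lambda=\log(e+M^\dagger+\log K)$.}\label{tab}
\medskip
\begin{tabular}{lll}
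\toprule
Clusters & Discretisation term $\cE_1$ & Source\\
\midrule
Gaussian, well separated & $\tau M_*T_\varepsilon$ & \citet{IF}\\
Arbitrary & $\tau^2(\bar\fd+T_\varepsilon)\log^3(KD_0)$ & Theorem \ref{thm:general}\\
Log-concave & $\tau^2(\bar M+\Lambda^4\log^2K)$ & Theorem \ref{thm:lc}\\
Gaussian & $\tau^2(\bar M+\log^2K)$, sharp & Theorems \ref{thm:lc} and \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Chain Rule for Arbitrary Clusters}

\begin{proposition}[Cost of Classification]\label{prop:general}
For any mixture and any $a\le b\le U-1$,
\[
\int_a^b\E(1+\tr V)^3\dd u\lesssim(\bar\fd+1+b-a)\log^3(KD_0).
\]
\end{proposition}

The right-hand side does not involve the relative positions of the clusters. This estimate leads to our first main result.

\begin{theorem}[KL Convergence for Arbitrary Clusters]\label{thm:general}
Under Assumption \ref{as:score}, the bound \eqref{eq:form} holds for every mixture with finite second moment, with
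\[
\cE_1=\tau^2\,\log^3(KD_0)\Bigl(T_\varepsilon+\sum_{k=1}^K\pi_k\,\fd(P^{[k]})\Bigr).
\]
\end{theorem}

Suppose, for instance, that each cluster is uniform on a sphere, a product of circles or a convex body, of dimension at most $M$. Then we can take $D_0=2M$, and $\cE_1\lesssim\tau^2(M+T_\varepsilon)\log^3(KM)$.

\subsection{An Additive Bound for Log-Concave Clusters}

From now on we set $\Lambda=1$ if all clusters are Gaussian, and $\Lambda=\log(e+M^\dagger+\log K)$ otherwise.

\begin{proposition}\label{prop:lc}
If every cluster is log-concave, then $\int_{-\infty}^U\E\tr(V+V^3)\dd u\lesssim\Lambda^4\log^2K$.
\end{proposition}

\begin{theorem}[KL Convergence for Log-Concave Clusters]\label{thm:lc}
If every cluster is log-concave and Assumption \ref{as:score} holds, then \eqref{eq:form} holds with
\[
\cE_1=\tau^2\bigl(\bar M+\Lambda^4\log^2K\bigr).
\]
\end{theorem}

The schedule has $N\lesssim T_\varepsilon/\tau$ steps (Section \ref{sec:s1}), which gives the following.

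\begin{corollary}
Let $\chi\in(0,1]$. A suitable $\tau$ achieves $\cE_1\le\chi$ in Theorems \ref{thm:general} and \ref{thm:lc} with, respectively,
\[
N\lesssim T_\varepsilon\log^{3/2}(KD_0)\sqrt{\frac{\bar\fd+T_\varepsilon}{\chi}}
\qquad\text{and}\qquad
N\lesssim T_\varepsilon\,\frac{\sqrt{\bar M}+\Lambda^2\log K}{\sqrt\chi}.
\]
\end{corollary}

\begin{remark}
The step count that follows from \eqref{eq:IF} is $M_*T_\varepsilon^2/\chi$. To compare the errors directly, recall that \citet{IF} take the eigenvalues beyond the first $M_*$ to sum to at most $RM_*$, with $R/\varepsilon=\mathcal O(T)$. Thus $\bar M\le M_*(1+R/\varepsilon)=\mathcal O(M_*T)$. Their conditions also give $\log K=\mathcal O(T)$. Theorem \ref{thm:lc} therefore yields $\cE_1=\mathcal O((\cE_1^{\mathrm{IF}})^2/M_*)$ throughout their setting.
\end{remark}

\subsection{Sharpness for Gaussian Clusters}

\begin{theorem}[Lower Bound]\label{thm:lower}
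There are universal constants $c_0>0$ and $K_0$ with the following property. Let $M\ge1$, let $K\ge K_0$ be even, and let $D\ge2(M+K)$. There is a mixture of $K$ Gaussians, with covariances equal to a projection of rank $M$, which satisfies Assumptions 1--4 of \citet{IF} with universal constants, and for which
\[
\liminf_{\tau\to0}\tau^{-2}\,\err\ge c_0\,(M+\log^2K)
\]
whenever $T\ge\max\{1,\frac12\log D\}$ and $\varepsilon\le1/3$. Here the sampler uses the exact score and starts from the exact law $\mathbb P_T$.
\end{theorem}

The term $M$ arises because the sampler loses a fraction $\Theta(\tau)$ of the variance in each intrinsic direction. The term $\log^2K$ arises because it can move a mass of order $\tau\log K$ between clusters.

\subsection{Overview of the Proofs of Theorems \ref{thm:general} and \ref{thm:lc}}

Step 1 compares each DDPM step with a step of the probability flow followed by fresh noise. This device is taken from \citet{jain} and \citet{jzl}. For the sampler \eqref{eq:sampler} it leaves only the acceleration $A$ of the flow. Step 2 expresses $\E\|A\|^2$ through $C$. It combines a classical Bochner formula with the covariance dynamics of stochastic localisation \citep{eldan,leevempala}, and then isolates $V$.

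The new arguments are in Steps 3 and 4. In Step 3 we measure the spread of the cluster denoisers $v_k$ by a fourth moment, with tempered weights $W_k^{1-\theta}$. Tempering makes this quantity dissipate a sixth moment. Taking the moment about its minimising centre gives the remaining interaction between clusters a favourable sign. In Step 4 we use log-concavity to control the derivative of $v_k-v_l$ by its size, through interpolation between cumulants. Step 5 collects the bounds.

\section{Proof of Theorems \ref{thm:general} and \ref{thm:lc}}\label{sec:proof}

We use the following identities, proved in Appendix \ref{app:id}. Let $\cG=\partial_u+(v-\frac y2)\cdot\nabla+\frac12\Delta$.

\begin{lemma}\label{lem:id}
For any law with finite second moment,
\begin{gather}
2\partial_up+\nabla\cdot(pv)=0,\qquad(2\partial_u+v\cdot\nabla)v=v+A,\qquad\cG v=\tfrac12v,\qquad\cG C=C-C^2,\label{eq:pde}\\
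\ddu\E\tr C=\E\tr(C-C^2),\qquad\E\|A\|^2=\ddu\E\tr C^2+\E\tr(C^3-C^2).\label{eq:energy}
\end{gather}
Let $p',v',\cG'$ belong to a second law. For $\theta\in[0,1]$ put $\nu=p^\theta(p')^{1-\theta}$ and $\tilde v=\theta v+(1-\theta)v'$. Then
\begin{equation}\label{eq:temper}
2\partial_u\nu+\nabla\cdot(\nu\tilde v)=-\theta(1-\theta)\|v-v'\|^2\nu .
\end{equation}
Consequently, for smooth $\phi(u,y)$ for which the terms and fluxes involved are integrable,
\begin{equation}\label{eq:temper2}
\ddu\int\nu\phi=\int\nu\Bigl[\theta\cG\phi+(1-\theta)\cG'\phi-\tfrac12\theta(1-\theta)\|v-v'\|^2\phi\Bigr].
\end{equation}
\end{lemma}

We record why no boundary terms occur. Each spatial derivative of $\log p$ is, up to a sign and a constant, a conditional cumulant of $Z$ given $Y_u$. By Jensen's inequality it has moments of all orders, uniformly in $u$. The same is true of $A$, $C_J$, $A_J$ and $d_J=\E[Z\mid Y_u]-\E[Z\mid Y_u,J]$. Also $v$, $v_J$ and $Y_u$ are square integrable, locally uniformly in $u$. A flux built from these quantities, with at most one factor of the last kind, is therefore integrable. Inserting a cut-off shows that its divergence contributes nothing. We check the tempered fluxes where they arise.

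\subsection{Step 1: Error Decomposition}\label{sec:s1}

Let $s_j=e^{u_j}=m_{T-t_j}^2/\sigma_{T-t_j}^2$, $\delta_j=u_{j+1}-u_j$ and $h_j=e^{\delta_j}-1$. Then $\delta_j=\int_{t_j}^{t_{j+1}}2\sigma_{T-t}^{-2}\dd t$. Since $\sigma_t^2$ is $2$-Lipschitz, it falls by at most a factor $1-2\tau\ge\frac12$ over one step. Hence
\begin{equation}\label{eq:grid}
\delta_j\le4(t_{j+1}-t_j)\sigma_{T-t_j}^{-2}\le4\tau,\qquad h_j\le2\delta_j,\qquad\delta_j\ge2\tau\ \text{ for }j<N-1 .
\end{equation}
Moreover $u_N\le U-3$ and $u_N-u_0\le2T_\varepsilon$, so $N\le1+T_\varepsilon/\tau$.

By It\^o's formula, $\xi_j=m_{T-t_j}\sigma_{T-t_j}^{-2}\hat X_{t_j}$ satisfies
\begin{equation}\label{eq:euler}
\xi_{j+1}=\xi_j+(s_{j+1}-s_j)\,\hat\mu(T-t_j,\hat X_{t_j})+\sqrt{s_{j+1}-s_j}\,Z_j,
\end{equation}
with independent standard Gaussian $Z_j$. For $y_j=\xi_j/\sqrt{s_j}=\hat X_{t_j}/\sigma_{T-t_j}$, this reads
\[
\sqrt{1+h_j}\;y_{j+1}=y_j+h_j\hat v_j(y_j)+\sqrt{h_j}\,Z_j,\qquad\hat v_j(y)=y+\sigma_{T-t_j}\hat s(T-t_j,\sigma_{T-t_j}y).
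\]

Let $\Phi_x(y)$, $x\in[1,1+h_j]$, solve $\partial_x\Phi_x=x^{-1}v(u_j+2\log x,\Phi_x)$ with $\Phi_1(y)=y$. The field $v$ is smooth, $\E\|v\|$ is locally bounded in $u$, and $p$ solves the continuity equation in \eqref{eq:pde}. Under these conditions the flow exists for almost every $y$ and transports $p(u_j,\cdot)$ to $p(u_j+2\log x,\cdot)$ \citep[Proposition 8.1.8]{ags}. Thus $\Phi_{1+h_j}(Y_{u_j})$ has the law of $(1+h_j)e^{u_j/2}X+Z$. It follows that the chain
\[
\sqrt{1+h_j}\;y^*_{j+1}=\Phi_{1+h_j}(y^*_j)+\sqrt{h_j}\,Z_j,\qquad y_0^*\sim p(u_0,\cdot),
\]
has the exact marginals $p(u_j,\cdot)$. By \eqref{eq:pde}, $\partial_x^2\Phi_x=x^{-2}A(u_j+2\log x,\Phi_x)$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
\E\bigl\|\Phi_{1+h_j}(Y_{u_j})-Y_{u_j}-h_jv(u_j,Y_{u_j})\bigr\|^2\le\frac{h_j^3}{6}\int_{u_j}^{u_j+2\delta_j}\E\|A\|^2\dd u .
\]

The two chains have Gaussian transitions with the same covariance. By data processing and the chain rule for KL,
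\[
\err\le\mathrm{KL}(\mathbb P_T\,\|\,\mathcal N(0,I_D))+\sum_{j<N}\Bigl(\frac{h_j^2}6\int_{u_j}^{u_j+2\delta_j}\E\|A\|^2\dd u+h_j\E\|v(u_j,Y_{u_j})-\hat v_j(Y_{u_j})\|^2\Bigr).
\]
By convexity, the first term is at most $\frac12\{m_T^2\E\|X\|^2+D(\sigma_T^2-1-\log\sigma_T^2)\}\lesssim\cE_3$. By \eqref{eq:grid}, the score terms sum to at most $8\cE_2$, and no point lies in more than five of the intervals $[u_j,u_j+2\delta_j]$. Therefore
\begin{equation}\label{eq:step1}
\err\lesssim\tau^2\int_{u_0}^{u_N+1}\E\|A\|^2\dd u+\cE_2+\cE_3 .
\end{equation}

\subsection{Step 2: Isolating the Between-Cluster Covariance}

For $x\ge0$, both $x^2-x$ and $x^3-x^2$ are at most $\varphi(x)$. Integrate the second identity in \eqref{eq:energy} over $[a,b']$, and average over $b'\in[b,b+1]$. For any law and $a\le b$, this gives
\begin{equation}\label{eq:Abound}
\int_a^b\E\|A\|^2\dd u\le\int_b^{b+1}\E\tr C\dd u+2\int_a^{b+1}\E\tr\varphi(C)\dd u .
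\end{equation}
The first identity in \eqref{eq:energy} gives $\ddu\E\tr C\ge-\E\tr\varphi(C)$. Hence, for any law $P$,
\begin{equation}\label{eq:single}
\sup_{u\le U}\E\tr C\le\fd(P),\qquad\int_{-\infty}^{U-1}\E\|A\|^2\dd u\le3\fd(P).
\end{equation}

For the mixture, \eqref{eq:total} gives $C\preceq I_D+\sum_kW_k(C_k-I_D)_++V$. The function $\tilde\varphi(x)=\varphi(1+x)=x(1+x)^2$ is increasing and convex on $[0,\infty)$. It satisfies $\tilde\varphi(2x)\le8\tilde\varphi(x)$ and $\tilde\varphi(x)\le2(x+x^3)$. Trace functions inherit monotonicity and convexity, so
\[
\tr\varphi(C)\le4\sum_kW_k\tr\varphi(C_k)+8\tr(V+V^3).
\]
Also $\E\tr C\le\bar\fd+\E\tr V$ for $u\le U$, by \eqref{eq:single}. Substituting into \eqref{eq:Abound}, we obtain
\begin{equation}\label{eq:step2}
\int_{u_0}^{u_N+1}\E\|A\|^2\dd u\lesssim\bar\fd+\int_{u_0}^{u_N+2}\E\tr(V+V^3)\dd u .
\end{equation}

\subsection{Step 3: Proof of Proposition \ref{prop:general}}

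Set $\theta=1/(6\log(KD_0))<1/4$ and $\omega_k=W_k^{1-\theta}$. Then $1\le\sum_k\omega_k\le K^\theta\le2$. Define
\[
\bar v(u,y)=\operatorname*{argmin}_{x\in\R^D}\sum_k\omega_k\bigl(1+\|v_k-x\|^2\bigr)^2 .
\]
The objective is smooth and strongly convex, so $\bar v$ is smooth. Write
\begin{gather*}
z_k=v_k-\bar v,\qquad\rho_k=1+\|z_k\|^2,\qquad S_i=\sum_k\omega_k\rho_k^i,\qquad\Gamma=1+\sum_k\omega_k\rho_k^2\|d_k\|^2,\\
\psi_k=1+\|C_k\|_2^3+\|A_k\|^2,\qquad\Xi=\sum_k\omega_k\psi_k .
\end{gather*}
The first-order condition for $\bar v$ is
\begin{equation}\label{eq:foc}
\sum_k\omega_k\rho_kz_k=0 .
\end{equation}
We will show that $\E S_2$ dissipates $\theta\,\E\Gamma$, with a source controlled by $\E\Xi$.

\subsubsection{Comparing the moments with the dissipation}

We have $d_k=z_k+(\bar v-v)$ and $\sum_kW_kd_k=0$. Hence
\[
\tr V+\|\bar v-v\|^2=\sum_kW_k\|z_k\|^2\le S_1-1 .
\]
By \eqref{eq:foc} and Cauchy--Schwarz,
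\[
\tfrac12S_1^2\le S_2=S_1+\sum_k\omega_k\rho_k\langle z_k,d_k\rangle\le S_1+(S_1\Gamma)^{1/2}.
\]
As $\Gamma\ge1$, this forces $S_1\lesssim\Gamma^{1/3}$, and then $S_2\lesssim\Gamma^{2/3}$. Next, $\rho_k\le1+2\|\bar v-v\|^2+2\|d_k\|^2\le2S_1+2\|d_k\|^2$, so $S_3\le2S_1S_2+2\Gamma$. We have shown that
\begin{equation}\label{eq:coercive}
1+\tr V\le S_1,\qquad S_i\lesssim\Gamma^{i/3}\quad(i=1,2,3).
\end{equation}

\subsubsection{Differentiating the centre}

Let $H=\sum_k\omega_k\rho_kz_kz_k^\top$, $F_k=\rho_kI_D+2z_kz_k^\top$ and $F=\sum_k\omega_kF_k$. Then $F\succeq S_1I_D$, $\|F_k\|_2\le3\rho_k$ and $\tr H\le S_2$. Differentiate \eqref{eq:foc} in $y$, using $\nabla\omega_k=(1-\theta)\omega_kd_k$. By \eqref{eq:foc} we also have $\sum_k\omega_k\rho_kz_kd_k^\top=H$, so
\begin{equation}\label{eq:gradcentre}
\nabla\bar v=F^{-1}\Bigl((1-\theta)H+\sum_k\omega_kF_kC_k\Bigr).
\end{equation}
The term in $H$ carries the variation of the classifier. It has a definite sign in $\tr(H\nabla\bar v)$, because $\tr(HF^{-1}H)\ge0$. Dropping it gives
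\begin{equation}\label{eq:sign}
-\tr(H\nabla\bar v)\le\frac{3S_2}{S_1}\sum_k\omega_k\rho_k\|C_k\|_2\le3S_3^{2/3}\Xi^{1/3}.
\end{equation}
The last step uses $S_2\le(S_1S_3)^{1/2}$ and H\"older's inequality in the form $\sum_k\omega_k\rho_k\|C_k\|_2\le S_1^{1/2}S_3^{1/6}\Xi^{1/3}$.

\subsubsection{The differential inequality}

The weight $p\omega_k$ is a constant multiple of $p^\theta p_k^{1-\theta}$. It therefore solves \eqref{eq:temper} with velocity $\tilde v_k=v_k-\theta d_k$ and with $\|v-v'\|=\|d_k\|$. Note that $\tilde v_k-(1-\theta)z_k$ does not depend on $k$. By \eqref{eq:pde} for cluster $k$,
\[
(2\partial_u+\tilde v_k\cdot\nabla)z_k=z_k+A_k-\theta C_kd_k-(1-\theta)(\nabla\bar v)z_k+q,
\]
where the vector $q$ does not depend on $k$. The gradient of $\rho_k^2$ in $z_k$ is $4\rho_kz_k$, so \eqref{eq:foc} removes $q$ when we sum over $k$. We obtain the pointwise identity
\begin{multline}\label{eq:lyap}
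2\partial_u(pS_2)+\nabla\cdot\Bigl(p\sum_k\omega_k\rho_k^2\tilde v_k\Bigr)\\
=p\Bigl[4\sum_k\omega_k\rho_k\langle z_k,\,z_k+A_k-\theta C_kd_k\rangle-4(1-\theta)\tr(H\nabla\bar v)-\theta(1-\theta)(\Gamma-1)\Bigr].
\end{multline}
The flux and the right-hand side are integrable, locally uniformly in $u$. Indeed, $\sum_k\omega_k|f_k|\le2(\sum_kW_k|f_k|^{1/(1-\theta)})^{1-\theta}$ for any $f_k$. By minimality, $\|\bar v-v\|^4\le2S_2\le2\sum_k\omega_k(1+\|d_k\|^2)^2$. Thus $\bar v-v$ has moments of all orders, and so does $\nabla\bar v$ by \eqref{eq:gradcentre}.

By H\"older's inequality, the three parts of the first sum on the right of \eqref{eq:lyap} are at most $S_2$, $S_3^{1/2}\Xi^{1/2}$ and $\Gamma^{1/2}S_3^{1/6}\Xi^{1/3}$. Integrate over $y$ and use \eqref{eq:coercive}, \eqref{eq:sign} and $\Xi\ge1$. Young's inequality then gives
\begin{equation}\label{eq:diffineq}
2\ddu\E S_2\le\E\Bigl[-\tfrac\theta2\Gamma+c_1\bigl(\Gamma^{2/3}\Xi^{1/3}+\Gamma^{1/2}\Xi^{1/2}\bigr)\Bigr]\le-\tfrac\theta4\E\Gamma+c_2\theta^{-2}\E\Xi .
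\end{equation}
To remove the initial value, let $\ell(u)=\min\{1,u-a+1\}$ on $[a-1,b]$. By \eqref{eq:coercive} and Young's inequality, $6\ell^2S_2\le\frac\theta8\ell^3\Gamma+c_3\theta^{-2}$. The function $\ell^3\E S_2$ is non-negative and vanishes at $a-1$. Integrating its derivative with \eqref{eq:diffineq} yields
\begin{equation}\label{eq:Gamma}
\int_a^b\E\Gamma\dd u\lesssim\theta^{-3}\int_{a-1}^b\E\Xi\dd u .
\end{equation}

\subsubsection{Removing the tempering}

We have $\E\Xi=\E[W_J^{-\theta}\psi_J]$ and $\E W_J^{-1}=K$. Since $e^{-1/\theta}=(KD_0)^{-6}$ and $\theta\le\frac12$, we have $w^{-\theta}\le e\,(1+(KD_0)^{-3}w^{-1/2})$ for all $w>0$. Therefore
\[
\E\Xi\le e\,\E\psi_J+e\,(KD_0)^{-3}K^{1/2}(\E\psi_J^2)^{1/2}.
\]
Let $Z'$ be the projection of $Z$ onto the directions of the affine hull of cluster $J$. Given $(Y_u,J)$, the remainder $Z-Z'$ is known. With $\bar Z=\E[Z'\mid Y_u,J]$, definition \eqref{eq:vCA} becomes
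\[
C_J=\Cov(Z'\mid Y_u,J),\qquad A_J=C_J\bar Z+\E\bigl[(Z'-\bar Z)\|Z'-\bar Z\|^2\mid Y_u,J\bigr].
\]
Jensen's inequality gives $\E\psi_J^2\lesssim1+\E\|Z'\|^{12}\lesssim D_0^6$, and so $\E\Xi\lesssim\E\psi_J$. Finally, $\|C_k\|_2^3\le8+2\tr\varphi(C_k)$. Together with \eqref{eq:single}, this gives $\int_{a-1}^b\E\psi_J\dd u\lesssim\bar\fd+1+b-a$. Proposition \ref{prop:general} now follows from \eqref{eq:coercive} and \eqref{eq:Gamma}. \qed

\subsection{Step 4: Proof of Proposition \ref{prop:lc}}

Suppose that all clusters are log-concave. Then $0\preceq C_k\preceq I_D$; see Lemma \ref{lem:cum}. Let $n=1+\lceil\log K\rceil$ and let $r\ge1$ be an integer. For a pair $(k,l)$, which we suppress from the notation, put
\[
g=v_k-v_l,\qquad\zeta=1+\|g\|^2/n,\qquad\beta_k=\tr(C_k-C_k^2),\qquad\cI[\phi]=\int_{-\infty}^U\!\int\sqrt{p_kp_l}\;\phi\dd y\dd u .
\]
Note that $\|\nabla g\|_2\le1$. Set $\eta=0$ if all clusters are Gaussian, and $\eta=4^{2-r}(\beta_k+\beta_l)$ otherwise. The next two lemmas are proved in Appendix \ref{app:lc}.

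\begin{lemma}[Interpolation]\label{lem:interp}
Fix $u$. Let $\langle\phi\rangle$ denote either (a) $\sum_{k,l}\int pW_kW_l\,\phi$, or (b) $\int\sqrt{p_kp_l}\,\zeta^{n-1}\phi$ for one fixed pair. In both cases,
$\langle\|\nabla g\|_F^2\rangle\le34r^2\langle\|g\|^2\rangle+\langle\eta\rangle$.
\end{lemma}

\begin{lemma}\label{lem:beta}
There is $c_4\ge1$ such that $\cI[\beta_k^j]\le(c_4j^2M^\dagger)^j$ for all pairs and all integers $j\ge1$.
\end{lemma}

In the Gaussian case take $r=1$. Otherwise take the least $r$ with $4^r\ge512c_4n^2(1+M^\dagger)$. In both cases $r\lesssim\Lambda$, and
\begin{equation}\label{eq:eta}
\cI[(16\eta)^j]\le1\qquad(1\le j\le n).
\end{equation}

\subsubsection{The first two powers of $V$}

Let $G=\E\tr V=\E\tr C-\E\tr C_J$. The I--MMSE identity \citep{gsv} states that $\ddu I(X;Y_u)=\frac12\E\tr C$. Apply it to the mixture and to each cluster. Since $I(J;Y_U)=I(X;Y_U)-I(X;Y_U\mid J)$,
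\begin{equation}\label{eq:V1}
\int_{-\infty}^UG\dd u=2I(J;Y_U)\le2\log K .
\end{equation}
By \eqref{eq:energy}, $G'=G-\E\tr C^2+\E\tr C_J^2$. Also $\tr C^2\ge\tr\bar C^2+\tr V^2$. With the weight (a), we have $\E\tr C_J^2-\E\tr\bar C^2=\frac12\langle\|\nabla g\|_F^2\rangle$ and $G=\frac12\langle\|g\|^2\rangle$. Lemma \ref{lem:interp} thus gives
\[
\E\tr V^2\le-G'+35r^2G+\tfrac12\langle\eta\rangle .
\]
Here $0\le G\le e^u\E\|X\|^2$. By \eqref{eq:energy} and Proposition \ref{prop:ex}, $\int_{-\infty}^U\E\beta_J\dd u=\bar\fd\le e^3M^\dagger$. Our choice of $r$ therefore makes the integral of $\langle\eta\rangle$ at most a constant, and
\begin{equation}\label{eq:V2}
\int_{-\infty}^U\E\tr V^2\dd u\lesssim r^2n .
\end{equation}

\subsubsection{High moments for one pair of clusters}

Put $\Theta_i=\cI[\|g\|^2\zeta^i]$. By the Cauchy--Schwarz and Jensen inequalities, $\int\sqrt{p_kp_l}\,\|v_k\|^{2j}\le e^{ju}(\E_k\|X\|^{4j})^{1/2}$, and likewise for $v_l$. Log-concave laws have moments of all orders. Hence every $\Theta_i$ is finite, the fluxes below are integrable, and $\limsup_{u\to-\infty}\int\sqrt{p_kp_l}\,\zeta^n\le1$.

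Apply \eqref{eq:temper2} to $p_k$ and $p_l$ with $\theta=\frac12$. The choice $\phi=1$ gives $\Theta_0\le8$. For $\phi=\zeta^n$, write $\tilde\cG=\frac12(\cG_k+\cG_l)=\cG_k-\frac12g\cdot\nabla=\cG_l+\frac12g\cdot\nabla$. By \eqref{eq:pde}, $\tilde\cG g=\frac12(I_D-C_k-C_l)g$. Consequently,
\[
\tilde\cG\|g\|^2\le\|g\|^2+\|\nabla g\|_F^2,\qquad\tilde\cG\zeta^n\le\zeta^{n-1}\bigl(3\|g\|^2+\|\nabla g\|_F^2\bigr),
\]
where the second bound uses $\|\nabla g\|_2\le1$. Integrating in $u$ and using Lemma \ref{lem:interp} with the weight (b), we find
\[
\tfrac18\Theta_n\le1+37r^2\Theta_{n-1}+\cI[\zeta^{n-1}\eta].
\]
Now $\zeta^{n-1}\eta\le e\eta+\frac1{16}\|g\|^2\zeta^n+(16\eta)^n$. The first term covers $\|g\|\le1$, the second covers $\|g\|>1$ with $\zeta\ge16\eta$, and the third covers $\zeta<16\eta$. By \eqref{eq:eta}, it follows that $\frac1{16}\Theta_n\le3+37r^2\Theta_{n-1}$. H\"older's inequality gives $\Theta_{n-1}\le8^{1/n}\Theta_n^{1-1/n}$, and hence
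\begin{equation}\label{eq:Theta}
\Theta_n\le(c_5r^2)^n .
\end{equation}

\subsubsection{The third power of $V$}

Let $R=e\,c_5r^2n$. Split the last sum in \eqref{eq:total} as $V=V_1+V_2$, where $V_1$ contains the pairs with $\|g\|^2\le R$. Then $\tr V^3\le4\tr V_1^3+4\tr V_2^3$. Since $0\preceq V_1\preceq V$ and $\|V_1\|_2\le R$, we have $\tr V_1^3\le R\tr V^2$. By Jensen's inequality and $n\ge2$,
\[
\tr V_2^3\le(\tr V_2)^3\le\sum_{k,l}W_kW_l\|g\|^6\mathbf 1_{\|g\|^2>R}\le R^2(n/R)^n\sum_{k,l}W_kW_l\|g\|^2\zeta^n .
\]
Moreover $pW_kW_l\le\sqrt{\pi_k\pi_l}\sqrt{p_kp_l}$ and $\sum_{k,l}\sqrt{\pi_k\pi_l}\le K$. By \eqref{eq:Theta}, $\int_{-\infty}^U\E\tr V_2^3\dd u\le R^2Ke^{-n}\le R^2$. With \eqref{eq:V2}, this gives $\int_{-\infty}^U\E\tr V^3\dd u\lesssim r^4n^2$. Adding \eqref{eq:V1} proves Proposition \ref{prop:lc}. \qed

\subsection{Step 5: Final Bounds}

Insert \eqref{eq:step2} into \eqref{eq:step1}. For Theorem \ref{thm:general}, use $\tr(V+V^3)\le(1+\tr V)^3$ and Proposition \ref{prop:general} with $a=u_0$ and $b=u_N+2$. These satisfy $b\le U-1$ and $1+b-a\lesssim T_\varepsilon$. For Theorem \ref{thm:lc}, use Proposition \ref{prop:lc} and the bound $\bar\fd\le e^3\bar M$ from Proposition \ref{prop:ex}. \qed

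\section{Conclusion and Discussion}\label{sec:conc}

Up to logarithms, bounding the discretisation error of DDPM on clustered data reduces to bounding the denoising dimension of each cluster separately. For unions of log-concave laws, spheres and flat tori, the number of steps then grows as the square root of the intrinsic dimension, with no amplification of the score error. Since no separation is needed, the log-concave and hierarchical extensions proposed by \citet{IF} are special cases.

Several questions remain. We do not know the optimal logarithmic factor in Theorem \ref{thm:general}, or whether $\Lambda$ is needed in Theorem \ref{thm:lc}. Our lower bound concerns this sampler and schedule, in the limit $\tau\to0$. Finally, the denoising dimension can exceed the geometric dimension: by \eqref{eq:step1} and \eqref{eq:single}, the $K$-point law in Appendix \ref{app:lower} has $\fd\gtrsim\log^2K$. It would be useful to find curvature conditions under which a general $M$-dimensional manifold has $\fd=\widetilde{\mathcal O}(M)$. Theorem \ref{thm:general} would extend any such result to unions.

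\appendix
\section*{Appendix}

\section{Results for a Single Distribution}

\subsection{Proof of Lemma \ref{lem:id}}\label{app:id}

For a test function $\phi(y)$, we have $\ddu\E\phi(Y_u)=\frac12\E\langle e^{u/2}X,\nabla\phi\rangle=\frac12\E\langle v,\nabla\phi\rangle$. This is the continuity equation. It can be written as
\begin{equation}\label{eq:logp}
2\partial_u\log p=-\nabla\cdot v-\langle v,v-y\rangle .
\end{equation}
Its gradient is $2\partial_uv=-\Delta v-2Cv+Cy+v$, which gives the second and third identities in \eqref{eq:pde}. The gradient of the third is the fourth.

Since $\nabla\log\nu=\tilde v-y$, averaging \eqref{eq:logp} over the two laws gives
\[
2\partial_u\log\nu+\nu^{-1}\nabla\cdot(\nu\tilde v)=\|\tilde v\|^2-\theta\|v\|^2-(1-\theta)\|v'\|^2=-\theta(1-\theta)\|v-v'\|^2 .
\]
This is \eqref{eq:temper}. Test it against $\phi$ and add $\int\nu(\Delta\phi+\langle\tilde v-y,\nabla\phi\rangle)=0$ to obtain \eqref{eq:temper2}. In particular $\ddu\E\phi=\E\cG\phi$. This gives the first identity in \eqref{eq:energy}, and also
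\begin{equation}\label{eq:C2}
\ddu\E\tr C^2=2\E\tr(C^2-C^3)+\E\|\nabla C\|_F^2 .
\end{equation}

For a smooth positive weight $\nu$, let $L_\nu f=\Delta f+\langle\nabla\log\nu,\nabla f\rangle$. Two integrations by parts give the Bochner formula
\begin{equation}\label{eq:bochner}
\int\nu\,(L_\nu f)^2=\int\nu\bigl(\|\nabla^2f\|_F^2-\langle\nabla f,(\nabla^2\log\nu)\nabla f\rangle\bigr).
\end{equation}
Take $\nu=p$ and sum over the coordinates $f$ of $v$. Since $L_pv=-A$, we get $\E\|A\|^2=\E\|\nabla C\|_F^2+\E\tr(C^2-C^3)$. Subtracting \eqref{eq:C2} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Rigid motions conjugate $C$, and independent blocks make it block diagonal. This proves the first sentence.

(i) By Lemma \ref{lem:cum}, $C\preceq I_D$, so $\varphi(C)=0$. The error $\E\tr C(U,Y_U)$ is at most that of the best affine estimator, which is $\sum_ie^U\lambda_i/(1+e^U\lambda_i)\le e^3M_\varepsilon(P)$.

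(ii) We may centre the sphere and work in its span $\R^b$, where $b=M+1$. Let $r$ be $e^{u/2}$ times the radius. The posterior is a von Mises--Fisher law, so $v=r\alpha(r\|y\|)y/\|y\|$, where $\alpha=I_{b/2}/I_{b/2-1}\le1$ is a ratio of modified Bessel functions. We use the classical expansion $\alpha(t)/t=\sum_i2/(t^2+j_i^2)$, in which $j_i$ are the positive zeros of the Bessel function $J_{b/2-1}$. It shows that $\alpha(t)/t$ decreases from its value $1/b$ at zero, so $\alpha'(t)\le\alpha(t)/t$. Hence $\|C\|_2\le\min\{r/\|y\|,\,r^2/b\}$.

Thus $\varphi(C)=0$ when $r^2\le b$. Otherwise, use $\|Y_u\|\ge r+Z_1$ with $Z_1=\langle Z,X\rangle/\|X\|\sim\mathcal N(0,1)$. On $\{Z_1\ge-r/2\}$ we have $\varphi(\|C\|_2)\le8|Z_1|/r$. The complement has probability at most $e^{-r^2/8}$, and there $\varphi(\|C\|_2)\le r^6$. So $\E\tr\varphi(C)\lesssim b/r$, whose integral over $\{u:r^2>b\}$ is $\mathcal O(\sqrt b)$. Also $\E\tr C\le b$.

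(iii) Jensen's inequality gives $\E(\tr C)^j\lesssim b^j$ for $j\le5$, and we have $\E\tr C\le e^u\lambda$. By Cauchy--Schwarz, $\E\tr\varphi(C)\le\E(\tr C)^3\lesssim b^3\min\{1,(e^u\lambda)^{1/2}\}$. Integrate over $u\le U$. \qed

\section{Auxiliary Results for Theorem \ref{thm:lc}}\label{app:lc}

\subsection{Cumulants of a Log-Concave Posterior}

Appell polynomials are a known tool for log-concave measures; see, for example, \citet{bk}. We need only the following elementary estimate.

\begin{lemma}\label{lem:cum}
If $P$ is log-concave, then $C\preceq I_D$ and $\|\nabla^mv[x]\|_F\le m!\,\|x\|$ for $m\ge1$. For $m\ge2$, also $\|\nabla^mv\|_F^2\le2(m!)^2\tr(C-C^2)$.
\end{lemma}

\begin{proof}
Fix $(u,y)$, and let expectations refer to the posterior law of $X'=e^{u/2}X$. This law is $1$-strongly log-concave on its affine hull. Hence $\operatorname{Var}f\le\E\|\nabla f\|^2$ \citep{bl}, and in particular $C\preceq I_D$.

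Define symmetric tensors $\mathsf A_m$ by $e^{\langle a,x'\rangle}/\E e^{\langle a,X'\rangle}=\sum_m\langle\mathsf A_m(x'),a^{\otimes m}\rangle/m!$. For a symmetric $m$-tensor $S$, let $f_S=\langle\mathsf A_m,S\rangle$. Comparing coefficients gives, for $m\ge1$,
\[
\E f_S=0,\qquad\langle x,\nabla f_S\rangle=mf_{S[x]},\qquad\Cov(\langle x,X'\rangle,f_S)=\langle\nabla^mv[x],S\rangle .
\]
The last identity holds because tilting the posterior by $a$ changes its mean to $v(u,y+a)$. By induction on $m$, $\E f_S^2\le\E\|\nabla f_S\|^2\le(m!)^2\|S\|_F^2$. Cauchy--Schwarz then gives $\|\nabla^mv[x]\|_F^2\le(m!)^2\langle x,Cx\rangle$.

The bilinear form $\E\langle\nabla f,\nabla f'\rangle-\Cov(f,f')$ is positive semidefinite, and $\E\nabla f_S=0$ for $m\ge2$. Cauchy--Schwarz for this form gives $\|\nabla^mv[x]\|_F^2\le(m!)^2\langle x,(I_D-C)x\rangle$. Sum the smaller of the two bounds over an eigenbasis of $C$, and use $\min\{c,1-c\}\le2c(1-c)$.
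\end{proof}

\subsection{Proof of Lemma \ref{lem:interp}}

Let $\nu$ be the weight attached to a pair in (a) or (b). We claim that for all matrix fields $0\preceq Q\preceq I_D$, which may depend on the pair,
\begin{equation}\label{eq:curv}
\bigl\langle-\tr(Q\nabla^2\log\nu)\bigr\rangle\le6\bigl\langle\tr Q+\|g\|^2\bigr\rangle .
\end{equation}
In case (a), $-\nabla^2\log\nu=I_D-C_k-C_l+C\preceq2I_D+V$. Moreover $\langle\tr(QV)\rangle\le\E\tr V=\frac12\langle\|g\|^2\rangle$, so \eqref{eq:curv} holds. In case (b),
\[
-\nabla^2\log\nu\preceq I_D+\frac{4(n-1)((\nabla g)g)^{\otimes2}}{(n+\|g\|^2)^2}+O\preceq2I_D+O,\qquad O=-\frac{2(n-1)\nabla^2g[g]}{n+\|g\|^2}.
\]
Lemma \ref{lem:cum} gives $\|O\|_F\le8\|g\|$. Hence $\tr(QO)\le8\|g\|(\tr Q)^{1/2}\le4\|g\|^2+4\tr Q$, and \eqref{eq:curv} holds again.

Put $a_m=\langle\|\nabla^mg\|_F^2\rangle$ for $m\ge0$. The weights have moments of all orders and the integrands grow at most polynomially, so we may integrate by parts. For $m\ge1$ and each entry $f$ of $\nabla^{m-1}g$, write $\int\nu\|\nabla f\|^2=-\int\nu fL_\nu f$. Sum over entries and pairs, then apply Cauchy--Schwarz and \eqref{eq:bochner}. By Lemma \ref{lem:cum}, $\sum_f\nabla f\nabla f^\top\preceq4(m!)^2I_D$. Thus \eqref{eq:curv} gives
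\begin{equation}\label{eq:hier}
a_m^2\le a_{m-1}\bigl(a_{m+1}+6a_m+24(m!)^2a_0\bigr).
\end{equation}

Suppose that $a_1>34r^2a_0$, since otherwise there is nothing to prove. Then $a_0>0$ by \eqref{eq:hier}. Let $x_m=a_m/a_{m-1}$. If $m\le r$ and $x_1,\dots,x_m\ge4r^2$, then $a_m\ge(m!)^2a_0$, and \eqref{eq:hier} gives $x_{m+1}\ge x_m-30$. By induction, $x_m\ge34r^2-30r\ge4r^2$ for all $m\le r+1$. Therefore $a_{r+1}\ge(4r^2)^ra_1>0$.

This is impossible for Gaussian clusters, for which $g$ is affine. In general, Lemma \ref{lem:cum} and $(r+1)!\le2r^r$ give $a_{r+1}\le16r^{2r}\langle\beta_k+\beta_l\rangle$. Hence $a_1\le\langle\eta\rangle$. \qed

\subsection{Proof of Lemma \ref{lem:beta}}

Let $X\sim P^{[k]}$, and realise $Y_u=e^{u/2}X+e^{-u/2}B_{e^u}$ with an independent Brownian motion $B$. In its own filtration, $Y$ is a diffusion with space-time generator $\cG_k$. The likelihood ratio $L_u=(p_l/p_k)(u,Y_u)$ is a positive martingale with mean one. By \eqref{eq:pde}, $\kappa_u=\tr C_k(u,Y_u)$ is a non-negative submartingale with compensator $\mathsf B_u=\int_{-\infty}^u\beta_k$. Since $\beta_k\le\kappa$, H\"older's inequality gives
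\[
\cI[\beta_k^j]=\E_k\int_{-\infty}^UL_u^{1/2}\beta_k^j\dd u\le\bigl\|\sup_{u\le U}L_u^{1/2}\bigr\|_{L^{3/2}}\;\bigl\|\sup_{u\le U}\kappa_u\bigr\|_{L^{3j}}^{j-1}\;\|\mathsf B_U\|_{L^{3j}} .
\]
The first factor is at most $4$, because $\Pr(\sup L>x)\le1/x$. Doob's inequality gives $\|\sup\kappa\|_{L^{3j}}\le\frac32\|\kappa_U\|_{L^{3j}}$. The Garsia--Neveu inequality \citep[Chapter VI]{dm} states that $\E[\mathsf B_U-\mathsf B_u\mid\mathcal F_u]\le\E[\kappa_U\mid\mathcal F_u]$ for all $u$ implies $\|\mathsf B_U\|_{L^q}\le q\|\kappa_U\|_{L^q}$. Altogether, $\cI[\beta_k^j]\le4(3\|\kappa_U\|_{L^{3j}})^j$.

Let $\mathsf R$ be the residual of the best affine estimator of $e^{U/2}X$ from $Y_U$. Then $\kappa_U\le\E[\|\mathsf R\|^2\mid Y_U]$ and $\E\|\mathsf R\|^2\le e^3M^\dagger$. The vector $\mathsf R$ is an affine image of a log-concave vector. So $(\E\|\mathsf R\|^q)^{1/q}\lesssim q(\E\|\mathsf R\|^2)^{1/2}$ for $q\ge2$ \citep{borell}. Hence $\|\kappa_U\|_{L^{3j}}\lesssim j^2M^\dagger$, which proves the lemma. \qed

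\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The example uses the abrupt collapse of the posterior onto one of many atoms, as in \citet{biroli} and \citet{xp}. We compute the resulting bias by the weak-error method of \citet{tt}.

\subsection{The Target}

Write $K=2n$ and $D'=D-M$. The vectors $f_1,\dots,f_K\in\R^{D'}$ with entries $f_i(j)=\sqrt{2/D'}\cos(\pi i(j-\frac12)/D')$ are orthonormal. Put $x_i=f_i$ for $i\le n$ (group 1) and $x_i=f_i/\sqrt{32}$ for $i>n$ (group 2). Cluster $i$ has weight $1/K$. It is the product of the point mass at $\sqrt{D'}x_i$ with $\mathcal N(0,I_M)$.

The weights are equal, and the covariances are coordinate projections of rank $M$. The squared distances between distinct means lie in $[D/32,2D]$. The standard basis diagonalises every covariance, and in this basis each coordinate of a mean difference is at most $2\sqrt2$ in size. These are Assumptions 1--4 of \citet{IF}.

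The sampler acts independently on the two blocks, so their KL errors add.

\subsection{The Gaussian Block}

Consider one coordinate and put $\gamma_j=1/(1+s_j)$. The exact denoiser is $\gamma_j\xi_j$, so \eqref{eq:euler} reads $\gamma_{j+1}\xi_{j+1}=\gamma_j\xi_j+\gamma_{j+1}\sqrt{s_{j+1}-s_j}\,Z_j$. The correct variance of $\gamma_N\xi_N$ is $1-\gamma_N\le1$. The sampler falls short of it by $\sum_j(\gamma_j-\gamma_{j+1})^2/\gamma_j$.

We have $s_0\le\frac14$ and $s_N\ge1$. By \eqref{eq:grid}, $\mathcal O(1/\tau)$ steps cover $s\in[\frac14,1]$, and $\gamma$ falls by at least $3/10$ over them. By Cauchy--Schwarz, the relative shortfall $x$ in the variance satisfies $x\gtrsim\tau$. The KL error of the coordinate is $\frac12\{x/(1-x)+\log(1-x)\}\ge x^2/4$. This block therefore contributes at least a constant times $M\tau^2$.

\subsection{The Discrete Block}

Rescale $s$ by $D'$ and $\xi$ by $\sqrt{D'}$. Then \eqref{eq:euler} is the Euler scheme for $\mathrm d\xi=\mu(s,\xi)\dd s+\mathrm dB_s$, whose solution has the law of $sx_J+B_s$. It runs over an interval $[a,b]$ with $a\le2$ and $b\ge D'$. All steps but the last have length $2\tau s+\mathcal O(\tau^2)$.

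The posterior probabilities are $q_i\propto\exp(\langle x_i,\xi\rangle-s\|x_i\|^2/2)$. Let $\mu$ and $\Sigma=\nabla\mu$ be the posterior mean and covariance of $x_J$, and let $w=\sum_{i>n}q_i$. A subscript $2$ denotes conditioning on group 2, and $d=\mu_2-\mu$. Then
\[
\nabla w=wd,\qquad\nabla^2w=w(dd^\top+\Sigma_2-\Sigma),\qquad\E[w\phi]=\tfrac12\E_2\phi .
\]

\paragraph{The first-order bias.}
Both $\mu$ and $w$ have bounded derivatives of all orders. Both are annihilated by $\partial_s+\mu\cdot\nabla+\frac12\Delta$. Applying It\^o's formula twice, an Euler step of length $h$ changes the mean of $w$ by $-\frac12h^2\tr(\Sigma\nabla^2w)+\mathcal O(h^3)$, uniformly in the starting point. Let $\hat\xi_b$ be the output of the scheme. Summing over the steps and using the convergence of the Euler scheme gives
\[
\mathsf b:=\lim_{\tau\to0}\tau^{-1}\bigl(\E w(b,\hat\xi_b)-\tfrac12\bigr)=-\int_a^bs\,\E\tr(\Sigma\nabla^2w)\dd s .
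\]
The exact process has $\E w=\frac12$, and $0\le w\le1$. By Pinsker's inequality, it suffices to prove $\mathsf b\gtrsim\log n$ for large $n$.

Given group 2, $\mu_2$ is a martingale and $\mu$ has drift $\Sigma d$. Writing a prime for the derivative in $s$, we get
\[
(\E_2\|d\|^2)'=\E_2\bigl[\|\Sigma-\Sigma_2\|_F^2-2\langle d,\Sigma d\rangle\bigr],\qquad(\E_2\log w)'=\tfrac12\E_2\|d\|^2 .
\]
The first identity gives
\[
4\mathsf b=\int_a^bs\,(\E_2\|d\|^2)'\dd s+\int_a^bs\,\E_2[\tr\Sigma^2-\tr\Sigma_2^2]\dd s .
\]
The second gives $\int_0^\infty\E_2\|d\|^2\dd s\le2\log2$. Since $\|d\|\le2$, integration by parts shows that the first integral in the display is at least $-10$.

In the basis $(f_i)$, we have $\Sigma_{ii}=q_i(1-q_i)\ge q_iw$ for $i\le n$. The group-2 block of $\Sigma$ dominates $w\Sigma_2$. Hence $\tr\Sigma^2\ge w^2\sum_{i\le n}q_i^2+w^2\tr\Sigma_2^2$. Also $\|d\|^2=\sum_{i\le n}q_i^2+(1-w)^2\|\mu_2\|^2$. Finally, $\Sigma_2\preceq\frac1{32}\operatorname{diag}(q_i/w)_{i>n}$ gives $\tr\Sigma_2^2\le\|\mu_2\|^2$. Combining these facts,
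\begin{equation}\label{eq:bias}
4\mathsf b\ge-10+\int_a^bs\,\E_2[w^2\|d\|^2]\dd s-3\int_0^\infty s\,\E_2[(1-w)\|\mu_2\|^2]\dd s .
\end{equation}

\paragraph{Estimating the two integrals.}
Put $s_-=\frac12\log n$ and $s_+=16\log n$. For large $n$, $[s_-,s_+]\subset[a,b]$. By orthogonality, the path laws on $[0,s]$ given groups 1 and 2 have $\chi^2$-divergences $(e^s-1)/n$ and $(e^{s/32}-1)/n$ from Wiener measure. Girsanov's theorem and $\mathrm{KL}\le\chi^2$ then give $\int_0^{s_+}\E_2\|\mu_2\|^2\dd s\le2n^{-1/2}$. For $i\le n<j$,
\[
\E[q_i\mid J=j]\le\E\bigl[\sqrt{q_i/q_j}\mid J=j\bigr]=e^{-s\|x_i-x_j\|^2/8}\le e^{-s/8},
\]
so $\E_2(1-w)\le ne^{-s/8}$. Splitting at $s_+$ shows that the last integral in \eqref{eq:bias} is $\mathcal O(n^{-1/2}\log n)$.

At time $s_-$ both $\chi^2$-divergences are at most $n^{-1/2}$. The total variation distance between the two groups equals $\E|2w-1|$, so it follows that $\E w^3\to\frac18$ as $n\to\infty$. At time $s_+$ we have $\E w^3=\frac12\E_2w^2\to\frac12$. By It\^o's formula, $(\E w^3)'=\frac32\E_2[w^2\|d\|^2]$. Hence $\int_{s_-}^{s_+}\E_2[w^2\|d\|^2]\dd s\to\frac14$.

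Inserting these estimates into \eqref{eq:bias} gives $\mathsf b\ge(\frac1{32}-o(1))\log n$, where the $o(1)$ term depends only on $n$. This proves Theorem \ref{thm:lower}. \qed

\end{document}
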